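# The Exact Minimax Risk of Distribution-Free Semi-Supervised Learning and the Limits of Risk Rewrite

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting uses unlabeled data to lower the variance of a risk estimator without assumptions on the data distribution. Hirose, Irobe and Kanamori (2026) minimized this variance over linear rewritings and bounded the resulting excess risk from above. We determine how much better any learner can do. For every loss with compact range, we compute the minimax excess risk over classes of $N$ hypotheses with its exact leading constant, for both proper and improper learners. The optimum is attained by a rewriting whose coefficients vary with the input.

Three consequences follow. Under the 0-1 loss, unlabeled data improve the proper minimax constant if and only if one class carries more than half of the total sampling weight. With $k$ classes and unlimited unlabeled data, the data-free rewriting of Hirose et al. is within a factor $2-2/k$ of the best proper learner, and the cross-entropy loss shows that no linear rewriting improves this factor. Improper learners can gain an unbounded factor, even where no proper learner gains anything.

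## 1 Introduction

Semi-supervised learning (SSL) tries to replace costly labels with unlabeled inputs. Most methods, including consistency regularization and self-training, need a link between the geometry of the inputs and the labels. Without such a link, the benefit of unlabeled data is known to be limited in several models (Ben-David et al., 2008; Göpfert et al., 2019). When the possible benefit is a constant factor, bounds that hold only up to constants cannot decide whether it exists.

**Risk Rewriting.** If the class priors are known, the risk can be expressed through the unlabeled distribution in many ways. This idea underlies positive-unlabeled (PU) learning (du Plessis et al., 2014) and PNU learning (Sakai et al., 2017). Niu et al. (2016) compared binary rewritings through upper bounds. Tsuchiya et al. (2021) treated $k$ classes by rewriting the term of one chosen class. Hirose et al. (2026) described the whole family $S_{lin}$ of linear rewritings and found its minimum variance for a fixed classifier. They also proposed a data-free choice of coefficients. For a class with a cover of size $N$, their Theorem 10 bounds the excess risk with leading term $\sqrt{8\sigma_{\max}^2\ln N}$, where $\sigma^2_{\max}$ is the largest variance over the cover.

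**Lower Bounds and Exact Constants.** Mansouri and Ben-David (2025) proved lower bounds for PU learning up to constant factors. In supervised learning, exact constants are known for prediction with many experts (Cesa-Bianchi et al., 1997) and for agnostic PAC lower bounds (Kontorovich and Pinelis, 2019). We borrow two ideas. Hard instances made of independent random hypotheses come from the experts problem. Choosing the loss estimator and the prediction of exponential weights by convex optimization is due to Lattimore and Szepesvári (2020).

**Limitations and Open Problems.** The optimality result of Hirose et al. concerns one classifier and compares only members of $S_{lin}$. It does not say whether the variance reduction lowers the worst-case excess risk, or how much a learner outside $S_{lin}$ could gain. We know of no earlier lower bound for this model that is sharp enough to answer either question.

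This paper answers both.

- We determine the proper and improper minimax excess risks to first order and give learners that attain them (Theorems 1 and 2).
- For the 0-1 loss, we find an exact threshold above which unlabeled data help proper learners. Improper learners obey a different criterion and can gain an unbounded factor (Theorems 3 and 4).
- With unlimited unlabeled data, we show that $2-2/k$ is the exact worst-case factor by which proper learners can improve on $S_{lin}$ (Theorems 5–7).

## 2 Problem setting

There are $k\ge2$ classes with known priors $\theta_m>0$ and unknown class-conditional distributions $p_m$. The input space $\mathcal X$ is finite but arbitrarily large. The learner receives $n_m$ points from each $p_m$ and $n_U$ points from $p=\sum_m\theta_mp_m$, all independent. The value $n_U=0$ is supervised learning, and $n_U=\infty$ means that $p$ is revealed. The *sampling weights* are
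$$w_m:=\frac{\theta_m^2}{n_m},\qquad W:=\sum_{m=1}^k w_m,\qquad w_U:=\frac1{n_U}.$$

**Risk Definitions.** A predictor is a map $g:\mathcal X\to\mathcal Z$. Let $l_m(z)$ be the loss of prediction $z$ on class $m$. The risk is $R(g)=\sum_m\theta_m\mathbb E_{p_m}[l_m(g(x))]$.

**Assumption 1 (Compact Range).** The set $\{(l_1(z),\dots,l_k(z)):z\in\mathcal Z\}$ is a compact subset of $[0,1]^k$.

Other compact ranges are covered by shifting and rescaling the loss.

**Minimax Risk.** Learners may be randomized. A learner for a class $\mathcal G$ is *proper* if its output lies in $\mathcal G$. Define
$$\mathcal E:=\sup_{\mathcal X,\ |\mathcal G|\le N}\ \inf_{\hat g\text{ proper}}\ \sup_{p_1,\dots,p_k}\Big(\mathbb E R(\hat g)-\min_{g\in\mathcal G}R(g)\Big).$$
The improper minimax risk $\mathcal E^\circ$ is defined in the same way, with any output $\hat g:\mathcal X\to\mathcal Z$ allowed.

We write $n_m=\nu_mn$ and $n_U=\nu_Un$, where the $\nu_m$ are positive integers and $\nu_U\in\{0,1,\dots,\infty\}$. Put $L:=(\ln N)/n$. Unless stated otherwise, limits are taken as $N\to\infty$ and $L\to0$, with the loss, the priors and the ratios $\nu$ fixed. We write $A\simeq A'$ when $A-A'=o(\sqrt L)$.

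### 2.1 Revisiting Linear Risk Rewriting

For $b\in\mathbb R^k$ let $l_b:=\sum_jb_jl_j$. The estimators of Hirose et al. are
$$\hat R^b(g):=\sum_{m=1}^k\theta_m\hat{\mathbb E}_m\big[(l_m-l_b)(g(x))\big]+\hat{\mathbb E}_U\big[l_b(g(x))\big],\tag{1}$$
where $\hat{\mathbb E}$ denotes a sample average, and $\hat{\mathbb E}_U=\mathbb E_p$ if $n_U=\infty$. Their parameter is $a_j=\theta_j(1-b_j)$. Supervised learning is $b=0$, and their data-free method is $b=w/W$.

Let $\hat g_b$ be any minimizer of $\hat R^b$ over $\mathcal G$. With $\operatorname{osc}f:=\max f-\min f$, define
$$V_{lin}(b):=\frac14\Big(\sum_mw_m\operatorname{osc}(l_m-l_b)^2+w_U\operatorname{osc}(l_b)^2\Big).$$
By Hoeffding's lemma, $R(g)-\hat R^b(g)$ is centered and sub-Gaussian with variance proxy $V_{lin}(b)$. Hence
$$\mathbb ER(\hat g_b)-\min_{\mathcal G}R\ \le\ \mathbb E\max_{g\in\mathcal G}\big(R(g)-\hat R^b(g)\big)\ \le\ \sqrt{2V_{lin}(b)\ln N}.\tag{2}$$

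## 3 Minimax framework: Local Risk Rewrite

The estimator (1) stays unbiased when $b$ depends on $x$. This section shows that this freedom suffices to reach the minimax risk. All distributions on $\mathcal Z$ below are finitely supported.

### 3.1 The Minimax Variance

Think of a distribution $\mu$ on $\mathcal Z$ as the predictions that competing hypotheses make at one input. Define
$$F_m(\mu,b):=w_m\operatorname{Var}_\mu(l_m-l_b)+\theta_mw_U\operatorname{Var}_\mu(l_b).$$
For $\alpha\in\mathbb R_+^k$, let
$$\psi(\alpha,\mu):=\min_b\sum_m\alpha_mF_m(\mu,b).$$
A weighted sum of squared distances is minimized at the weighted mean. For $\alpha\ne0$, the minimum is therefore attained at
$$b^\alpha_j:=\frac{w_j\alpha_j}{\sum_m\alpha_m(w_m+\theta_mw_U)},\tag{3}$$
which lies in $D:=\{b\ge0:\sum_jb_j\le1\}$. If $n_U=0$, we allow only $b=0$, set $b^\alpha=0$ and $D=\{0\}$, and delete all unlabeled terms.

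**Definition 1 (Configuration).** A *configuration* is a finite list of *blocks* $(\alpha^h,\mu_h)$ with $\alpha^h\in\mathbb R_+^k\setminus\{0\}$ and $\sum_h\alpha^h=\mathbf 1$. Its *value* is $\sum_h\psi(\alpha^h,\mu_h)$. It is *tied* if each $\mu_h$ is supported on minimizers of $\sum_m\theta_m\alpha^h_ml_m$. Let $V$ be the supremum of the values of all configurations, and $V^\circ$ the supremum over tied ones.

A block represents a region of the input space that holds a fraction $\alpha_m^h$ of class $m$. Neither $nV$ nor $nV^\circ$ depends on $n$.

### 3.2 Minimax Excess Risk

**Theorem 1 (Exact Minimax Risk).** *Under Assumption 1,*
$$\mathcal E\simeq\sqrt{2V\ln N}\qquad\text{and}\qquad\mathcal E^\circ\simeq\sqrt{2V^\circ\ln N}.$$

The lower bounds require neither unbiasedness nor risk minimization. They apply equally to non-negative risk corrections, adaptively tuned coefficients and pseudo-labeling.

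### 3.3 An Optimal Learner

**Theorem 2 (Local Risk Rewrite).** *There are $s_1,\dots,s_k\ge0$ with $\sum_ms_m=V$ such that every $\mu$ admits some $b(\mu)\in D$ with*
$$F_m(\mu,b(\mu))\le s_m\quad\text{for all }m.$$
*With this choice, for all $n\ge1$ and $N\ge2$, the expected excess risk of Algorithm 1 is at most*
$$\sqrt{2V\ln N}+\frac{4\ln N}{n}.$$

> **Algorithm 1 (Local Risk Rewrite).** Let $\lambda=\sqrt{L/(2nV+3L)}$ and $\eta=2\lambda/(1+3\lambda)$. Split each sample into $n$ equal batches. Let $\rho_1$ be uniform on $\mathcal G$. For $t=1,\dots,n$:
>
> 1. Let $\mu_{t,x}$ be the law of $g(x)$ for $g\sim\rho_t$, and set $b_t(x)=b(\mu_{t,x})$.
> 2. Compute $\hat R_t(g)$ by (1) on batch $t$, with $b_t(x)$ in place of $b$.
> 3. Set $\rho_{t+1}(g)\propto\rho_t(g)\exp(-\eta\hat R_t(g))$.
>
> Draw $t$ uniformly from $\{1,\dots,n\}$ and return $\hat g\sim\rho_t$.

Given $s$, one finds $b(\mu)$ by minimizing the convex function $\max_m(F_m(\mu,b)-s_m)$ over $D$. No covariance matrix is estimated from validation data.

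## 4 0-1 Loss Case

For the 0-1 loss, $\mathcal Z=\{1,\dots,k\}$ and $l_m(z)=\mathbb 1[z\ne m]$.

### 4.1 Proper Learners

**Theorem 3 (Majority Threshold).** *Consider the 0-1 loss, and order the classes so that $w_1=\max_mw_m$. If $n_U=0$, then $V=W/4$. If $n_U>0$, then*
$$V=\frac14\left(W-\frac{(2w_1-W)_+^2}{W+w_U}\right)=V_{lin}(\beta^*\mathbf e_1),\qquad\text{where }\beta^*:=\frac{(2w_1-W)_+}{W+w_U}.$$

If $w_1\le W/2$, no proper learner improves on the supervised constant, even with full knowledge of $p$. In that case the classes can be split into pairs of equal weight, and mass can be exchanged within pairs without changing $p$. Theorem 4 of Hirose et al. relates the variance reduction for a fixed classifier to imbalance among the $w_m$. For worst-case proper learning under the 0-1 loss, imbalance has no first-order benefit until one weight exceeds all the others combined.

Above the threshold, (2) shows that $\hat g_{\beta^*\mathbf e_1}$ is minimax optimal. It rewrites a single class, so it has the form proposed by Tsuchiya et al. (2021). For $k=2$ and $n_U=\infty$, $\beta^*$ is the PNU mixing weight that Sakai et al. (2017) derived under an equal-variance assumption.

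### 4.2 Improper Learners

For improper learners the relevant quantities are $\tau_m:=\theta_m/n_m$.

**Theorem 4 (Improper Learning).**

*(a) For every loss, if $\tau_1=\dots=\tau_k$, then $V^\circ$ does not depend on $n_U$.*

*(b) For the 0-1 loss and $n_U=0$, we have $V^\circ=\frac14\sum_m\tau_m\min(\theta_m,1-\theta_m)$. If some $\tau_m$ differs from all the others, then $V^\circ$ is strictly smaller whenever $n_U>0$.*

*(c) For the 0-1 loss, $k=2$ and $n_U>0$,*
$$V^\circ=\frac{\min(\theta_1,\theta_2)}4\left(\tau_1+\tau_2-\frac{(\tau_1-\tau_2)^2}{\tau_1+\tau_2+2w_U}\right).$$

By (a), unlabeled data never improve the improper constant when the labeled sample sizes are proportional to the priors.

In other designs the gain is unbounded. Take $k=2$, a small rational $\theta_1=\varepsilon$, and $w_1=w_2=w$. The data-free estimator then equals the supervised one, and $V=w/2$ for every $n_U$. Supervised improper learning has $V^\circ=w/(4(1-\varepsilon))$. With $n_U=\infty$, however, $V^\circ=\varepsilon w$. Unlabeled data and improper prediction together reduce the excess risk by a factor of order $\varepsilon^{-1/2}$, while neither alone gains more than $\sqrt2$.

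## 5 Relationship between linear risk rewriting and the minimax risk

Throughout this section $n_U=\infty$, as in the analysis of Hirose et al. Let $V^*_{lin}:=\inf_bV_{lin}(b)$.

### 5.1 Exact Excess Risk of Linear Rewriting

**Theorem 5 (Worst-Case Risk of $\hat g_b$).**

*(a) For each fixed $b$, the supremum of the expected excess risk of $\hat g_b$, over all instances with $|\mathcal G|\le N$, is $\simeq\sqrt{2V_{lin}(b)\ln N}$.*

*(b) There is a sequence of instances on which the expected excess risk of $\hat g_b$ is at least $\sqrt{2V^*_{lin}\ln N}-o(\sqrt L)$, uniformly over $b\in\mathbb R^k$.*

Part (b) covers coefficients chosen by an oracle that knows the distributions, including the variance-optimal coefficients of any fixed classifier.

Part (a) shows that the data-free method can be worse than ignoring the unlabeled data. For the 0-1 loss with $w/W=(\frac12,\frac14,\frac14)$, the three oscillations are $\frac34,\frac54,\frac54$. Therefore $V_{lin}(w/W)=\frac{17}{16}V_{lin}(0)$.

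### 5.2 Comparison with the Optimal Proper Learner

**Theorem 6 (Near-Optimality of the Data-Free Method).** *For every loss,*
$$V\le V^*_{lin}\le V_{lin}(w/W)\le\Big(2-\frac2k\Big)^2V.$$

For $k=2$, the data-free method thus attains the proper minimax constant for every loss, without the equal-covariance assumption used to derive it. For larger $k$, the factor cannot be lowered, even by the best member of $S_{lin}$.

**Theorem 7 (Sharpness for Cross-Entropy).** *Let $\mathcal Z=[0,B]^k$, $l_m(z)=\ln\sum_je^{z_j}-z_m$, and $w_1=\dots=w_k$. Then $V=B^2W/4$, and*
$$\frac{V^*_{lin}}{(2-2/k)^2\,V}\longrightarrow1,$$
*both as $B\to0$ with $k$ fixed and as $k\to\infty$ with $B>0$ fixed.*

With many classes, every linear rewriting therefore needs almost four times as many labels as the optimal proper learner for the same worst-case guarantee. In this example the optimum is reached by minimizing
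$$\mathbb E_p\Big[\ln\sum_je^{g_j(x)}\Big]-\sum_m\theta_m\hat{\mathbb E}_m[g_m(x)],$$
where $g_j(x)$ is the $j$-th logit. Its variance proxy in (2) is $B^2W/4$. This estimator uses the known separation of a loss into a label-free part and a linear part (Patrini et al., 2016).

**Input-dependent coefficients are needed in general.** Let $k=3$ with equal weights, let $|\mathcal Z|=3$, and let $l_1,l_2,l_3$ be the cyclic shifts of $(0,\frac12,1)$. These vectors span all functions on $\mathcal Z$, so (1) includes every control variate that depends only on the prediction.

By convexity and cyclic symmetry, $V_{lin}$ is minimized at some $b\propto\mathbf 1$. There $l_b$ is constant, so $V^*_{lin}=W/4$. On the other hand, $\operatorname{osc}(l_i-l_j)=\frac32$ for $i\ne j$. With $y_m=w_m\alpha_m$,
$$\psi(\alpha,\mu)=\frac{\sum_{i<j}y_iy_j\operatorname{Var}_\mu(l_i-l_j)}{\sum_my_m}\le\frac9{16}\cdot\frac13\sum_my_m.$$
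Hence $V\le3W/16<V^*_{lin}$.

## 6 Conclusions

We determined the first-order minimax excess risk of distribution-free SSL with class-wise samples and known priors. Among proper learners, linear risk rewriting is optimal for the 0-1 loss. With unlimited unlabeled data, it is also optimal for every binary loss, and its largest possible deficit with $k$ classes is the factor $2-2/k$. Improper learners can gain arbitrarily more.

These statements are worst-case over distributions and over classes of a given size, so particular instances can show larger gains. Algorithm 1 also maintains a weight for every hypothesis. Exact constants and efficient learners for specific model classes remain open.

## References

- S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. COLT, 2008.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.
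- M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NeurIPS, 2014.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? COLT, 2019.
- Y. Hirose, H. Irobe, T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. UAI, 2026. arXiv:2607.11947.
- A. Kontorovich, I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 2019.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. NeurIPS, 2016.
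- G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML, 2016.
- T. Sakai, M. C. du Plessis, G. Niu, M. Sugiyama. Semi-supervised classification based on classification from positive and unlabeled data. ICML, 2017.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- T. Tsuchiya, N. Charoenphakdee, I. Sato, M. Sugiyama. Semi-supervised ordinal regression based on empirical risk minimization. *Neural Computation*, 2021.

# Appendix

## A Omitted Proofs

We use two published results.

**Minimax theorem** (Sion, 1958). Let $f(x,y)$ be continuous, convex in $x$ and concave in $y$, on a product of convex subsets of Euclidean spaces, one of which is compact. Then $\inf_x\sup_yf=\sup_y\inf_xf$.

**Kolmogorov's lower exponential bound** (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\epsilon>0$ there are $K_\epsilon,c_\epsilon>0$ with the following property. Let $S$ be a finite sum of independent centered variables, each bounded by $a$ in absolute value, with $\operatorname{Var}S=\sigma^2>0$. If $t\ge K_\epsilon\sigma$ and $ta\le c_\epsilon\sigma^2$, then
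$$\Pr(S>t)\ge\exp\big(-(1+\epsilon)t^2/(2\sigma^2)\big).$$

### A.1 A duality lemma

Define
$$\operatorname{gap}(\alpha,\mu):=\sum_m\theta_m\alpha_m\mathbb E_\mu l_m-\min_z\sum_m\theta_m\alpha_ml_m(z)\ge0.$$
A configuration is tied exactly when its total gap is zero. For $M\ge0$, let
$$v_M:=\sup\sum_h\big[n\psi(\alpha^h,\mu_h)-M\operatorname{gap}(\alpha^h,\mu_h)\big],$$
where the supremum is over all configurations. Then $v_0=nV$ and $v_M\ge nV^\circ\ge0$.

**Lemma 1.** *(i) For each $M\ge0$ there is $c\in\mathbb R^k$ with $\sum_mc_m=v_M$ such that every $\mu$ admits $b\in D$ and a distribution $q$ on $\mathcal Z$ with*
$$nF_m(\mu,b)+M\theta_m(\mathbb E_ql_m-\mathbb E_\mu l_m)\le c_m\quad\text{for all }m.\tag{4}$$

*(ii) The supremum defining $V^\circ$ is attained, and $v_M\to nV^\circ$ as $M\to\infty$.*

*Proof.* (i) For $y\in\mathbb R_+^k$, define $G(y)$ like $v_M$, but with the constraint $\sum_h\alpha^h=y$. The function $G$ is finite, positively homogeneous and superadditive, hence concave. Let $c$ be a supergradient at $\mathbf 1$, so that $G(y)\le G(\mathbf 1)+c\cdot(y-\mathbf 1)$. Taking $y=0$ and $y=2\cdot\mathbf 1$ gives $c\cdot\mathbf 1=G(\mathbf 1)=v_M$. Therefore
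$$n\psi(\alpha,\mu)-M\operatorname{gap}(\alpha,\mu)\le G(\alpha)\le c\cdot\alpha.$$
For fixed $\mu$, with $\alpha$ ranging over the probability simplex, this says
$$\max_\alpha\ \min_{b\in D,\,q}\ \sum_m\alpha_m\big[nF_m(\mu,b)+M\theta_m(\mathbb E_ql_m-\mathbb E_\mu l_m)-c_m\big]\le0.$$
The objective is linear in $\alpha$. It is convex in the pair $(b,(\mathbb E_ql_m)_m)$, which ranges over a compact convex set. Exchanging the maximum and the minimum proves (4).

(ii) Apply Carathéodory's theorem for cones to the block vectors $(\alpha^h,\psi,\operatorname{gap})\in\mathbb R^{k+2}$. By homogeneity in $\alpha^h$, at most $k+2$ rescaled blocks give the same value and the same total gap.

Each $\mu_h$ enters only through the first and second moments of the loss vector. These range over the convex hull of a compact set, which is compact. Also $\psi$ and $\operatorname{gap}$ are continuous in $\alpha$ and the moments, and they vanish at $\alpha=0$. So the set $\mathcal K$ of attainable pairs (value, total gap) is compact.

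It follows that $V^\circ=\max\{a:(a,0)\in\mathcal K\}$ is attained. A maximizer $(a_M,d_M)$ of $na-Md$ over $\mathcal K$ satisfies $d_M\le nV/M$. Every limit point as $M\to\infty$ thus has gap zero, and $\limsup_M v_M\le nV^\circ$. ∎

### A.2 Proof of Theorem 2 and the upper bounds in Theorem 1

Lemma 1 with $M=0$ and $s_m=c_m/n$ proves the first claim of Theorem 2. Steps 1 and 2 below hold for any $\lambda>0$ and any rule $\mu\mapsto b(\mu)\in D$. Let $g^*$ minimize $R$ over $\mathcal G$, and write $R(\rho)=\mathbb E_{g\sim\rho}R(g)$.

**Step 1: Second moments.** Let $\mathbb E_t$ denote expectation given the batches before $t$. Since $b_t$ depends only on those batches and $p=\sum_m\theta_mp_m$, we have $\mathbb E_t\hat R_t(g)=R(g)$. Put
$$Y_t(g):=\hat R_t(g)-\mathbb E_{g'\sim\rho_t}\hat R_t(g').$$
Since $\hat R_t\in[-1,2]$, we have $|Y_t|\le3$.

A point $x$ of class $m$ contributes $(\theta_m/\nu_m)f_x(g(x))$ to $Y_t(g)$, where $f_x$ is $l_m-l_{b_t(x)}$ centered under $\mu_{t,x}$. Averaging $f_x(g(x))^2$ over $g\sim\rho_t$ gives $\operatorname{Var}_{\mu_{t,x}}(l_m-l_{b_t(x)})$. Unlabeled points contribute in the same way, with $l_{b_t(x)}$ and the factor $1/\nu_U$. The points are independent, and each variance is at most the corresponding second moment. Hence
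$$\mathbb E_t\mathbb E_{\rho_t}Y_t^2\le\Sigma_t+\operatorname{Var}_{\rho_t}(R),\qquad\Sigma_t:=\sum_m\mathbb E_{x\sim p_m}\big[nF_m(\mu_{t,x},b_t(x))\big].$$
Because $0\le R(g)-R(g^*)\le1$ on $\mathcal G$, we also have $\operatorname{Var}_{\rho_t}(R)\le R(\rho_t)-R(g^*)$.

**Step 2: Exponential weights.** Let $\gamma:=\frac{\eta}{2(1-\eta)}=\frac\lambda{1+\lambda}$. For $|u|<3$ we have $e^u\le1+u+\frac{u^2}{2(1-|u|/3)}$. Together with $\mathbb E_{\rho_t}Y_t=0$, this gives
$$\ln\mathbb E_{\rho_t}e^{-\eta Y_t}\le\eta\gamma\,\mathbb E_{\rho_t}Y_t^2.$$
The update is $\rho_{t+1}=\rho_te^{-\eta Y_t}/\mathbb E_{\rho_t}e^{-\eta Y_t}$. From $\rho_1(g^*)\ge1/N$ and $\rho_{n+1}(g^*)\le1$ we obtain
$$-\sum_tY_t(g^*)\le\frac{\ln N}\eta+\gamma\sum_t\mathbb E_{\rho_t}Y_t^2.$$
Let $A:=\frac1n\sum_t\mathbb ER(\rho_t)-R(g^*)$ and $\Sigma:=\frac1n\sum_t\mathbb E\Sigma_t$. Taking expectations yields
$$A\le L/\eta+\gamma(\Sigma+A).\tag{5}$$
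Substituting the values of $\eta$ and $\gamma$ and rearranging,
$$A\le2L+\frac L{2\lambda}+\lambda\Big(\Sigma+\frac{3L}2\Big).\tag{6}$$

**Step 3: Proper learning.** For Algorithm 1, the expected excess risk is $A$, and $\Sigma\le nV$. With the stated $\lambda$, (6) gives
$$A\le2L+\sqrt{2nVL+3L^2}\le\sqrt{2V\ln N}+4L.$$

**Step 4: Improper learning.** Fix $M$ and $v>v_M$, and take $\lambda=\sqrt{L/(2v)}$. Then $\gamma M\le1$ once $L$ is small. Run the same iteration, with $(b_t(x),q_{t,x})$ supplied by (4) for $\mu=\mu_{t,x}$. For a uniformly random $t$, output a predictor whose value at each $x$ is drawn from
$$(1-\gamma M)\mu_{t,x}+\gamma Mq_{t,x}.$$
Given $t$ and the data, its expected risk is
$$R(\rho_t)+\gamma\sum_m\mathbb E_{x\sim p_m}\big[M\theta_m(\mathbb E_{q_{t,x}}l_m-\mathbb E_{\mu_{t,x}}l_m)\big]\le R(\rho_t)+\gamma(v_M-\Sigma_t),$$
by (4). By (5), its expected excess risk is therefore at most
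$$A+\gamma(v_M-\Sigma)\le L/\eta+\gamma v_M+\gamma A.$$
Since $\Sigma$ is bounded by a constant, (6) gives $A=O(\sqrt L)$. The right side is thus at most $\sqrt{2vL}+O(L)$, uniformly over instances. By Lemma 1(ii), $v$ can be taken arbitrarily close to $nV^\circ$. ∎

### A.3 Proof of the lower bounds in Theorem 1

Both minimax risks are nonnegative, as a one-point input space with an optimal hypothesis shows. So fix a configuration of value $v/n>0$, tied if the learner is improper. Fix $\epsilon\in(0,1)$ and let $\delta:=(1-\epsilon)\sqrt{2L/v}$.

**Step 1: Residuals.** Treat the unlabeled sample as source $m=0$, with
$$\theta_0=-1,\qquad\nu_0=\nu_U,\qquad l_0=0,\qquad\alpha_0^h=\sum_{m\ge1}\theta_m\alpha_m^h.$$
For $m\ge0$, let $u_m=\theta_m^2/\nu_m$, where $1/\infty=0$. Let $r_{m,h}$ be $l_m-l_{b^{\alpha^h}}$ centered under $\mu_h$, so that $|r_{m,h}|\le2$. By (3) and the definition of $\psi$,
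$$\sum_{m\ge0}u_m\alpha_m^hr_{m,h}=0\ \text{ for each }h,\qquad\sum_h\sum_{m\ge0}u_m\alpha_m^h\,\mathbb E_{\mu_h}r_{m,h}^2=v.\tag{7}$$
If $n_U=0$, delete source $0$. The first identity is then not needed, because there is no unlabeled sample and $b^{\alpha^h}=0$.

**Step 2: The instances.** Let $\mathcal X$ consist of the pairs $(h,\xi)$ with $\xi\in(\operatorname{supp}\mu_h)^N$. Let $\mathcal G=\{g_1,\dots,g_N\}$ with $g_j(h,\xi)=\xi_j$. For $m\ge0$ and $1\le j\le N$, define
$$P_m(h,\xi):=\alpha_m^h\,\mu_h^{\otimes N}(\xi),\qquad p_m^j(h,\xi):=P_m(h,\xi)\Big(1-\delta\frac{\theta_m}{\nu_m}r_{m,h}(\xi_j)\Big).$$
These are probability distributions once $\delta<1/2$. By (7), $\sum_{m\ge0}\theta_mp_m^j=0$. So $p_0^j$ is exactly the unlabeled distribution of the instance $(p_1^j,\dots,p_k^j)$. If $n_U=\infty$, it equals $P_0$ for every $j$ and reveals nothing about $j$.

**Step 3: Excess risk.** On functions of $(m,x)$, use the positive semidefinite form
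$$\langle a,a'\rangle:=\sum_{m\ge0}u_m\mathbb E_{x\sim P_m}[a(m,x)a'(m,x)].$$
Let $\varphi_j(m,(h,\xi)):=r_{m,h}(\xi_j)$. For a predictor $f$, let $\Lambda_f(m,x):=l_m(f(x))$ and $C_j(f):=\langle\varphi_j,\Lambda_f\rangle$.

Within each block the coordinates of $\xi$ are independent and the residuals are centered. So the $\varphi_j$ are orthogonal, with squared norm $v$ by (7). Since $\langle\Lambda_f,\Lambda_f\rangle\le nW$, Bessel's inequality gives
$$\sum_jC_j(f)^2\le v\,nW=:C,\tag{8}$$
and $C$ is a constant.

Next, $l_m-r_{m,h}$ equals $l_{b^{\alpha^h}}$ plus a constant depending on $(m,h)$. The first part contributes nothing to $C_j(g_j)$ by (7). The constant contributes nothing because $r_{m,h}$ is centered. Hence $C_j(g_j)=v$.

Let $R_j$ and $\bar R$ denote the risks under $(p_m^j)$ and $(P_m)$. Then $R_j(f)=\bar R(f)-\delta C_j(f)$. Every permitted output $f$ satisfies $\bar R(f)\ge\bar R(g_j)$. In the proper case this holds with equality, by symmetry. In the improper case the configuration is tied, so $g_j(x)$ minimizes $\sum_{m\ge1}\theta_mP_m(x)l_m(z)$ at every $x$. Therefore
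$$R_j(f)-\min_{\mathcal G}R_j\ \ge\ R_j(f)-R_j(g_j)\ \ge\ \delta\big(v-C_j(f)\big).\tag{9}$$

**Step 4: Change of measure.** Let $Q_j$ and $Q$ be the laws of the data under $(p_m^j)$ and $(P_m)$. The log-likelihood ratio $Z_j=\ln(dQ_j/dQ)$ is a sum of $O(n)$ independent terms of size $O(\delta)$. Using $(1+y)\ln(1+y)=y+y^2/2+O(|y|^3)$ and (7),
$$\mathbb E_{Q_j}Z_j=\tfrac12n\delta^2v\,(1+O(\delta))=\big((1-\epsilon)^2+o(1)\big)\ln N,\qquad\operatorname{Var}_{Q_j}Z_j=O(\ln N).$$
By Chebyshev's inequality, $Q_j\big(Z_j>(1-\epsilon)\ln N\big)=O(1/\ln N)$, uniformly in $j$. Outside this event, $dQ_j/dQ\le N^{1-\epsilon}$. For any learner $\hat g$, (8) now gives
$$\frac1N\sum_j\mathbb E_{Q_j}C_j(\hat g)^2\le O\Big(\frac1{\ln N}\Big)+N^{-\epsilon}\,\mathbb E_Q\sum_jC_j(\hat g)^2\le O\Big(\frac1{\ln N}\Big)+CN^{-\epsilon}\to0.$$
By Cauchy–Schwarz and (9), the expected excess risk averaged over $j$ is at least
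$$\delta\,(v-o(1))=(1-\epsilon-o(1))\sqrt{2vL}.$$
Finally let $\epsilon\to0$, and let $v/n$ approach $V$ or $V^\circ$. ∎

### A.4 Proof of Theorem 3

We first record two facts. Since $\operatorname{Var}_\mu f\le\operatorname{osc}(f)^2/4$, using the same $b$ in every block shows that, for every loss,
$$V\le V_{lin}(b).\tag{10}$$

**Lemma 2.** *If $x_1,\dots,x_k>0$ and none exceeds half of their sum, then there are $y_{ij}=y_{ji}\ge0$ with $y_{ii}=0$ and $\sum_jy_{ij}=x_i$.*

*Proof.* Cut a circle into arcs of lengths $x_1,\dots,x_k$. Let $y_{ij}$ be the length of the part of arc $i$ whose antipode lies in arc $j$. No arc is longer than a semicircle, so $y_{ii}=0$. ∎

If $n_U=0$, every configuration has value at most $W/4$. Equality holds with one block per class, where $\alpha^m=\mathbf e_m$ and $\mu_m(m)=1/2$. From now on let $n_U>0$.

**Upper bound.** For $\beta\in[0,1]$,
$$4V_{lin}(\beta\mathbf e_1)=w_1(1-\beta)^2+(W-w_1)(1+\beta)^2+w_U\beta^2.\tag{11}$$
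This is minimized at $\beta^*$, where it equals $W-(2w_1-W)_+^2/(W+w_U)$. Now apply (10).

**Lower bound when $w_1\le W/2$.** Apply Lemma 2 to the weights $w_m$. For each pair $i<j$ with $y_{ij}>0$, form a block with $\alpha_i=y_{ij}/w_i$, $\alpha_j=y_{ij}/w_j$, other entries zero, and $\mu$ uniform on $\{i,j\}$. Then $b_i^\alpha=b_j^\alpha$, so $l_{b^\alpha}$ is constant on $\{i,j\}$ and $\psi=y_{ij}/2$. The total value is $W/4$.

**Lower bound when $w_1>W/2$.** For $j\ge2$, let $d_j:=w_j(1+\beta^*)+w_U\theta_j\beta^*>0$. The definition of $\beta^*$ gives
$$d:=\sum_{j\ge2}d_j=w_1(1-\beta^*)-w_U\theta_1\beta^*.$$
Block $j$ has $\alpha_1=d_j/d$, $\alpha_j=1$, other entries zero, and $\mu$ uniform on $\{1,j\}$. On this support $l_j=1-l_1$, and every $l_b$ has the form $\beta l_1+\text{const}$. Hence
$$4\psi=\min_\beta\Big[\alpha_1w_1(1-\beta)^2+w_j(1+\beta)^2+w_U(\theta_1\alpha_1+\theta_j)\beta^2\Big].$$
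The derivative of the bracket at $\beta^*$ is $2(d_j-\alpha_1d)=0$. So $\beta^*$ is the minimizer in every block. Summing over $j$ gives (11) at $\beta^*$. ∎

### A.5 Proof of Theorem 4

**(a)** Here $w_m$ is proportional to $\theta_m$, so $l_{b^\alpha}$ is a multiple of $\sum_m\theta_m\alpha_ml_m$. In a tied block this function is constant on the support of $\mu$. Therefore $\psi=\sum_m\alpha_mw_m\operatorname{Var}_\mu(l_m)$ for every $n_U$.

**(b)** Blocks in which $\mu$ is a point mass have value zero. In any other tied block, let $J=\operatorname{supp}\mu$. The numbers $\theta_m\alpha_m$ share a common value $y>0$ for $m\in J$. Taking $b=0$,
$$\psi\le y\sum_{m\in J}\tau_m\,\mu(m)(1-\mu(m))\le\frac y4\sum_{m\in J}\tau_m.\tag{12}$$
For fixed $m$, the sum of $y$ over such blocks with $m\in J$ is at most $\theta_m$. It is also at most $1-\theta_m$, because each of these blocks holds mass $y$ of another class. Thus
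$$V^\circ\le\frac14\sum_m\tau_m\min(\theta_m,1-\theta_m).$$

For $n_U=0$, apply Lemma 2 to $x_m=\min(\theta_m,1-\theta_m)$. Use pair blocks with $\theta_i\alpha_i=\theta_j\alpha_j=y_{ij}$ and $\mu$ uniform on $\{i,j\}$. Put any leftover mass of a class $m$ in its own block, with $\mu$ the point mass at $m$. This tied configuration attains the bound.

For $n_U>0$, suppose that $V^\circ$ equals the bound. By Lemma 1(ii), some tied configuration attains it. Then both inequalities in (12) are equalities in every block with $|J|\ge2$, and every class lies in some such $J$. The second equality forces $J$ to be a pair $\{i,j\}$. The slack in the first is a positive multiple of $\operatorname{Var}_\mu(l_{b^\alpha})$. So $b_i^\alpha=b_j^\alpha$, which means $\tau_i=\tau_j$. Hence no $\tau_m$ differs from all the others.

**(c)** A tied block of positive value has $\theta_1\alpha_1=\theta_2\alpha_2=y$. Writing $l_b=\beta l_1+\text{const}$,
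$$\psi=y\operatorname{Var}_\mu(l_1)\min_\beta\big[\tau_1(1-\beta)^2+\tau_2(1+\beta)^2+2w_U\beta^2\big].$$
The minimum equals the expression in parentheses in the theorem. The variance is at most $1/4$, and the values of $y$ sum to at most $\min(\theta_1,\theta_2)$. Both bounds are attained by one block with uniform $\mu$, with any leftover mass placed as in (b). ∎

### A.6 Proof of Theorem 5

The upper bound in (a) is (2). The lower bounds are trivial when the relevant variance is zero, so assume it is positive.

**Step 1: A hard instance.** Fix distributions $\mu_1,\dots,\mu_k$ such that some $l_i$ is nonconstant on $\operatorname{supp}\mu_i$. Let $\mu_{\min}$ be the smallest mass of any of their atoms, and put
$$\sigma_b^2:=\sum_mw_m\operatorname{Var}_{\mu_m}(l_m-l_b).$$
Let $\sigma^2$ be a fixed positive multiple of $1/n$. Fix $\epsilon\in(0,\frac12)$ and let $\Delta:=(1-2\epsilon)\sigma\sqrt{2\ln N}$, which tends to zero.

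Move mass $O(\Delta)$ between two atoms of $\mu_i$ to obtain $\mu_i'$ with $\theta_i(\mathbb E_{\mu_i}l_i-\mathbb E_{\mu_i'}l_i)=\Delta$. Let $\mu_m'=\mu_m$ for $m\ne i$. Let $\mathcal X$ be the disjoint union of the sets $\{m\}\times(\operatorname{supp}\mu_m)^N$. Let $p_m$ be $\mu_m'\otimes\mu_m^{\otimes(N-1)}$ on the $m$-th set, and let $g_j(m,\xi)=\xi_j$. Then $R(g_j)=R(g_1)+\Delta$ for all $j\ge2$.

**Step 2: Failure of $\hat g_b$.** Take any $b$ with $\sigma_b\ge\sigma$. The errors $S_j=R(g_j)-\hat R^b(g_j)$ are independent and centered. For $j\ge2$, $S_j$ has variance $\sigma_b^2$. Its independent summands are bounded by $\sigma_b/\sqrt{n\mu_{\min}}$, because $|f-\mathbb E_{\mu_m}f|^2\le\operatorname{Var}_{\mu_m}(f)/\mu_{\min}$ on $\operatorname{supp}\mu_m$.

Let $t=(1-\epsilon)\sigma_b\sqrt{2\ln N}$. For large $N$ and small $L$, Kolmogorov's bound applies uniformly in $b$ and gives
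$$\Pr(S_j>t)\ge N^{-(1+\epsilon)(1-\epsilon)^2}\ge N^{\epsilon-1}.$$
So some $j\ge2$ has $S_j>t$, except with probability at most $\exp(-(N-1)N^{\epsilon-1})$.

Eventually $\mu_i'\le2\mu_i$, so $\operatorname{Var}S_1\le2\sigma_b^2$. By Chebyshev's inequality, $S_1\le\epsilon\sigma_b\sqrt{2\ln N}$ except with probability at most $1/(\epsilon^2\ln N)$. When both events hold,
$$\hat R^b(g_j)-\hat R^b(g_1)=\Delta-S_j+S_1<0,$$
so $\hat g_b\ne g_1$. The expected excess risk is therefore at least $(1-o(1))\Delta$, uniformly over all $b$ with $\sigma_b\ge\sigma$.

**Step 3: Choice of the $\mu_m$.** For (a), some $l_i$ is nonconstant because $V_{lin}(b)>0$. Let $\mu_m$ put mass close to $1/2$ on each of a maximizer and a minimizer of $l_m-l_b$. Put the remaining mass on two points where $l_i$ differs. Then $\sigma=\sigma_b$ can be taken with $\sigma^2/V_{lin}(b)$ arbitrarily close to one.

For (b), $\sigma_b^2$ is convex in $b$. It is concave in the first and second moments of the loss vector under $\mu_1,\dots,\mu_k$, and these range over a compact convex set. By the minimax theorem and upper semicontinuity, some choice of $\mu_1,\dots,\mu_k$ satisfies
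$$\inf_b\sigma_b^2=\inf_b\max_{\mu_1,\dots,\mu_k}\sigma_b^2=V^*_{lin}.$$
For this choice $\sigma_0^2>0$, so some $l_i$ is nonconstant on $\operatorname{supp}\mu_i$. Apply Steps 1 and 2 with $\sigma^2=V^*_{lin}$.

In both parts, letting $\epsilon\to0$ sufficiently slowly completes the proof. ∎

### A.7 Proof of Theorem 6

The first inequality is (10), and the second is immediate.

Take $s$ from Theorem 2 and put $r_m=\sqrt{s_m/w_m}$, so that $V=\sum_mw_mr_m^2$. For every $\mu$, the standard deviation of $l_m-l_{b(\mu)}$ is at most $r_m$. So the standard deviation of $l_i-l_j$ is at most $r_i+r_j$. Choosing $\mu$ uniform on a maximizer and a minimizer of $l_i-l_j$ gives
$$\tfrac12\operatorname{osc}(l_i-l_j)\le r_i+r_j.$$
With $\pi=w/W$, it follows that
$$\tfrac12\operatorname{osc}(l_m-l_\pi)\le\sum_{j\ne m}\pi_j(r_m+r_j)=:(Tr)_m.$$

Equip $\mathbb R^k$ with the inner product $\langle x,y\rangle_\pi=\sum_m\pi_mx_my_m$. Then
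$$\langle x,Ty\rangle_\pi=\sum_{i<j}\pi_i\pi_j(x_i+x_j)(y_i+y_j),$$
so $T$ is self-adjoint and positive semidefinite. Let $\bar y=\sum_m\pi_my_m$. Cauchy–Schwarz gives $\sum_m\pi_m^2y_m^2\ge\bar y^2/k$ and $\bar y^2\le\|y\|_\pi^2$. Hence
$$\langle y,Ty\rangle_\pi=\|y\|_\pi^2+\bar y^2-2\sum_m\pi_m^2y_m^2\le\Big(2-\frac2k\Big)\|y\|_\pi^2.$$
The operator norm of $T$ is thus at most $2-2/k$, and
$$V_{lin}(\pi)\le W\|Tr\|_\pi^2\le\Big(2-\frac2k\Big)^2W\|r\|_\pi^2=\Big(2-\frac2k\Big)^2V.\qquad∎$$

### A.8 Proof of Theorem 7

**Value of $V$.** When $n_U=\infty$, the entries of $b^\alpha$ sum to one. Adding a common function to all the $l_m$ therefore leaves $\psi$ unchanged. So we may compute $V$ for the losses $B-z_m\in[0,B]$. Taking $b=0$ in (10) gives $V\le B^2W/4$. On the predictions $B\mathbf e_1,\dots,B\mathbf e_k$, these losses equal $B$ times the 0-1 loss. Theorem 3 then gives $V\ge B^2W/4$.

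**Lower bound on $V^*_{lin}$.** Return to the cross-entropy loss. The function $V_{lin}$ is convex and invariant under permutations of $b$, so it suffices to consider $b=\beta\mathbf 1/k$. Let $\bar z=\frac1k\sum_jz_j$ and $\phi(z)=\ln\sum_je^{z_j}-\bar z$. Then $V_{lin}(b)=W\operatorname{osc}(f)^2/4$, where
$$f:=l_1-l_b=(1-\beta)\phi+\bar z-z_1.$$
The function $\bar z-z_1$ has oscillation $K:=(2-2/k)B$. Its extremes are at $z^+=B(\mathbf 1-\mathbf e_1)$ and $z^-=B\mathbf e_1$.

If $\operatorname{osc}f\le K$, the triangle inequality gives $|1-\beta|\operatorname{osc}\phi\le2K$. Then $\operatorname{osc}f\ge f(z^+)-f(z^-)$ yields
$$\operatorname{osc}f\ge K(1-2\omega),\qquad\omega:=\frac{|\phi(z^+)-\phi(z^-)|}{\operatorname{osc}\phi}.$$
The same bound holds trivially if $\operatorname{osc}f>K$.

Suppose a fraction $y$ of the coordinates of $z$ equal $B$ and the rest equal $0$. Then $\phi(z)=\ln k+\chi(y)$, where $\chi(y)=\ln(1-y+ye^B)-yB$. Therefore
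$$\omega\le\frac{|\chi(1-1/k)-\chi(1/k)|}{\chi(\lfloor k/2\rfloor/k)}.$$
For fixed $B$, this tends to zero as $k\to\infty$, because $\chi(0)=\chi(1)=0<\chi(1/2)$. For fixed $k$, it is $O(B)$ as $B\to0$, because $\chi(y)=y(1-y)B^2/2+O(B^3)$.

In both limits $V^*_{lin}\ge(1-o(1))(2-2/k)^2V$. Theorem 6 gives the matching upper bound. ∎
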